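# Tracking Unstable Linear Systems through a Queue with Finite Packets, General Service Times, and a Sampling Rate Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable, controllable linear Gaussian source is reported to a remote estimator through a queue with instantaneous acknowledgements. The service times are i.i.d., positive and square integrable, with an otherwise arbitrary law. Each packet carries one of $k$ symbols, the estimator sees the exact delivery times, and the average sampling rate is limited. Apart from a boundary case, we determine when the mean-square error can be kept finite. The result holds for every $k\ge2$, and for empty packets ($k=1$) under a tail condition that can be dropped for log-concave service densities. The criterion compares partial sums of the unstable exponents with a Gallager-type capacity of the queue. The comparison must be made at every real dimension between one and the dimension of the source, and an example shows that integer dimensions do not suffice. The sampling rate limit adds one further inequality. For scalar sources and $k\ge 2$, we also characterize, under a moment condition, when deliberate waiting enlarges the set of sources that can be tracked.

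## I. Introduction

A remote monitor learns the state of a vehicle or a machine from packets that arrive after random delays. Sun, Polyanskiy and Uysal [1] modeled these delays by a first-in, first-out (FIFO) queue with i.i.d. service times and acknowledgements, and they limited the average sampling rate. For a Wiener source and an estimator that holds the last sample, they found the best *signal-aware* sampler, whose sampling times may depend on the signal. They compared it with the best *signal-ignorant* sampler, which minimizes the age of information. The signal-aware sampler leaves the server idle at times, even when the rate is unlimited. At low rates, its mean-square error (MSE) is smaller by a factor of three.

The packets in [1] hold real numbers. When a packet holds only one of $k$ symbols, idling has a second use, because the length of an idle period is itself a message. When the source is unstable, idling is also expensive, because the error grows exponentially in the meantime. The choice of sampler then decides whether the MSE is finite at all.

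This paper asks which linear Gaussian sources can be tracked in this system when the sampler, encoder and estimator are all optimized. Throughout, the source is controllable and unstable, and the service time is positive with a finite second moment. The contributions are the following.

- We compute a margin $\gamma$ from the eigenvalues of the source, the service law, $k$, and the rate limit (Theorem 1). Tracking is impossible if $\gamma<1$. It is possible if $\gamma>1$, provided that $k\ge2$, or that $k=1$ and a tail condition holds. The service time need not be memoryless or have a density.

- The criterion contains one inequality for each *real* dimension $x\in[1,n]$, where $n$ is the dimension of the source. Section VI gives a source that passes the test at $x=1,2,3$ and cannot be tracked, because it fails at $x=5/2$.

- The sampling rate limit enters only through a Shannon capacity. It does not affect the inequalities that govern rare periods of slow service.

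- For scalar sources, $k\ge2$ and an unlimited rate, we characterize under a moment condition when waiting lets more sources be tracked than zero-wait sampling does (Theorem 2). It always does when the service time has all exponential moments.

- For scalar sources, $k\ge2$ and a service time with some exponential moment, the gain from signal awareness in the trackable exponent is unbounded as the rate limit tends to zero (Corollary 2).

Section II reviews earlier work, and Section III gives the model. The results are stated in Section IV, and the main theorem is proved in Section V. Section VI contains two examples.

## II. Related Work

Ornee and Sun [2] extended [1] to the Ornstein–Uhlenbeck process, with real-valued samples. Guo and Kostina [3] showed that one bit per sample suffices for the Wiener process when the delay is zero or constant.

Anantharam and Verdú [4] computed the Shannon capacity of a queue with feedback, including packets with a payload. Error exponents for the exponential server are studied in [5], [6]. These papers concern the transmission of a block message.

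The closest work is that of Khojasteh, Franceschetti and Ranade [7]. They treat a scalar system without disturbances, empty packets, and convergence in probability. Their necessary condition is stated in terms of the timing capacity, and they prove a matching sufficient condition for exponential delays. They leave open the joint use of timing and payload, vector systems, and disturbances. Theorem 1 treats all three, for the MSE and general delays.

Nair and Evans [8] proved the mean-square data-rate theorem for a noiseless link. Minero et al. [9] solved the scalar problem for a randomly varying rate. Their necessary and sufficient conditions for vector systems do not coincide in general. Sahai and Mitter [10] reduced moment stabilization over a noisy channel to an anytime rate region, which they do not evaluate in general.

Our proofs borrow several ideas.

- The converse uses a continuous form of Arıkan's guessing inequality [11]. Bunte and Lapidoth [12] applied that inequality to channels with feedback.
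- The code in Lemma 3 adapts Sahai's combination of list decoding and error-free flags [13], analyzed by Gallager's method [14].
- Adaptive quantizer ranges come from the data-rate literature [8].
- Serving the largest backlog is familiar from large deviations scheduling [15].
- Interpolating between integer dimensions follows Falconer's singular value function [16].

## III. System Model and Problem Formulation

### A. Source and Channel

The source is the $\mathbb R^n$-valued process
$$dX_t=AX_t\,dt+B\,dW_t,\qquad X_0=0,$$
where $W$ is a standard vector Wiener process and $(A,B)$ is controllable. The real parts of the eigenvalues of $A$, with multiplicity, are $a_1\ge\dots\ge a_n$. We assume $a_1>0$.

Packet $i$ is generated at a finite time $S_i$, where $0\le S_1\le S_2\le\cdots$. It carries a symbol $V_i\in\{1,\dots,k\}$ and nothing else. It is delivered at time
$$D_i=\max(S_i,D_{i-1})+Y_i,\qquad D_0=0.$$
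The service times $Y_i$ are i.i.d. copies of a variable $Y>0$ with $\mathbb E[Y^2]<\infty$. They are independent of $W$. The waiting time and the inter-delivery time are
$$Z_i=(S_i-D_{i-1})^+,\qquad \tau_i=D_i-D_{i-1}=Z_i+Y_i .$$

Let $\varphi$ be the density of the absolutely continuous part of the law of $Y$. Let $\mathcal N$ be a Lebesgue-null set that carries the singular part, and put $\varphi=0$ on $\mathcal N$ and on $(-\infty,0)$. Write $\bar F(y)=\mathbb P(Y>y)$. Logarithms are natural.

### B. Policies

Deliveries are acknowledged immediately. The sampler chooses $S_i$ and $V_i$ causally from the source path and the acknowledgements. The estimate $\hat X_t$ is any measurable function of $t$ and $\{(D_i,V_i):D_i\le t\}$, so the estimator may draw conclusions from silence. The two ends may share a random seed that is independent of $W$ and the $Y_i$.

A policy is *signal-ignorant* if its sampling times depend only on the seed and the acknowledgements. Its symbols may still depend on the source. *Zero-wait sampling* is the case $Z_i=0$ for all $i$.

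### C. The Tracking Problem

Let $N(t)=\#\{i:S_i\le t\}$. For $f_{\max}\in(0,\infty]$, a policy is *feasible* if
$$\limsup_{t\to\infty}\mathbb E[N(t)]/t\le f_{\max}.$$
This is the per-unit-time form of the constraint in [1]. The source is *trackable* if some feasible policy has
$$\mathsf{mse}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|X_t-\hat X_t|^2\,dt<\infty .$$

## IV. Conditions for Tracking

### A. Signal-aware Sampling

Let $g$ be the piecewise linear function on $[0,n]$ with $g(j)=\sum_{i\le j}a_i^+$ at the integers. It is concave and nondecreasing.

For $r,c>0$ and a probability measure $q$ on $[0,\infty)$, put $s=1/(1+r)$ and
$$\Gamma_q(\tau)=\int\varphi(\tau-z)^{s}\,q(dz),\qquad \Lambda(r,c)=\inf_q\int_0^\infty e^{rc\tau}\,\Gamma_q(\tau)^{1+r}\,d\tau. \tag{1}$$
Here $q$ is a distribution of waiting times, and the minimization is convex.

The infimum is unchanged if $q$ must have bounded support and a density. Indeed, conditioning $q$ on $[0,z]$ multiplies the integral by at most $q([0,z])^{-1-r}$. By Jensen's inequality, convolving $q$ with the uniform law on $[0,\delta]$ multiplies it by at most $e^{rc\delta}$.

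Define
$$C(r)=\sup\{c>0:\ \mathbb E[e^{rcY}]<\infty,\ \Lambda(r,c)<k^r\},$$
with $\sup\emptyset=0$. Define also the rate-limited Shannon capacity
$$C_{\rm sh}(f)=\sup_Z\frac{\log k+I(Z;Z+Y)}{\max(\mathbb E[Z+Y],\,1/f)},$$
where $Z\ge0$ is bounded and independent of $Y$. The margin is
$$\gamma=\min\left\{\inf_{1\le x\le n}\frac{C(2/x)}{g(x)},\ \frac{C_{\rm sh}(f_{\max})}{g(n)}\right\}. \tag{2}$$
The second term is omitted when $f_{\max}=\infty$.

**Theorem 1.**

*(a) If $\gamma<1$, the source is not trackable.*

*(b) Suppose that $\gamma>1$. Suppose also that either $k\ge2$, or $k=1$ and $\mathbb E[e^{\theta Y}]<\infty$ for some $\theta>4a_1$. Then the source is trackable, by a deterministic policy that never generates a packet while the server is busy.*

*Proof.* See Section V. ∎

The first term in (2) can be read as follows. If a spell of poor service leaves an uncertain volume $v$ spread over $x$ directions, the squared error is of order $v^{2/x}$. The channel must therefore control the moment of order $2/x$ of a volume that grows at rate $g(x)$.

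**Corollary 1.** *For every service law,*
$$C(r)\le k\Big(\int\varphi^{1/(1+r)}\Big)^{-(1+r)/r}. \tag{3}$$
*If $k=1$ and $Y$ has a log-concave density, then $\gamma>1$ implies the tail condition in Theorem 1(b).*

*Proof.* See Appendix F. ∎

Theorem 1 also applies to control. Add an input term $B_cu_t\,dt$, with $(A,B_c)$ stabilizable and $u$ computed by the estimator. Both ends know the response of the system to $u$. If the controlled state has a finite time-average second moment, the negative of this response tracks $X$. Conversely, a stabilizing feedback gain applied to a state estimate with finite MSE makes that moment finite. So the same criterion decides mean-square stabilizability in the time-average sense.

### B. Signal-ignorant and Zero-wait Sampling

Put $a_0=\sup\{a\ge0:\mathbb E[e^{2aY}]\le k^2\}$. The first two parts of the next theorem are queueing analogues of results in [9]. They are included for comparison.

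**Theorem 2.**

*(a) If $a_1>a_0$ or $g(n)>f_{\max}\log k$, every feasible signal-ignorant policy has infinite MSE. (For $k=1$, read $f_{\max}\log k$ as $0$.)*

*(b) Let $n=1$, $k\ge2$ and $f_{\max}=\infty$. If $a_1<a_0$, zero-wait sampling with a suitable encoder has finite MSE.*

*(c) Let $k\ge2$, and suppose that $\mathbb E[e^{\theta Y}]<\infty$ for some $\theta>2a_0$. Then $C(2)\ge a_0$, with strict inequality if and only if*
$$\inf_{z\ge0}\int_0^\infty e^{2a_0\tau}\varphi(\tau)^{2/3}\varphi(\tau-z)^{1/3}\,d\tau<k^2. \tag{4}$$
*Under these assumptions, (4) holds whenever $\mathbb E[e^{3a_0Y}]<\infty$.*

*Proof.* See Appendix E. ∎

For a scalar source with $k\ge 2$ and an unlimited rate, the critical exponent is thus $C(2)$ with waiting and $a_0$ without it.

### C. Low Sampling Rate

**Corollary 2.** *Let $n=1$ and $k\ge2$, and suppose that $\mathbb E[e^{\theta Y}]<\infty$ for some $\theta>0$. The supremum of the trackable exponents $a_1$, divided by $f_{\max}$, tends to infinity as $f_{\max}\to0$. For signal-ignorant policies, this ratio is at most $\log k$.*

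*Proof.* See Appendix F. ∎

## V. Proof of Theorem 1

The proof has four steps. The first two show that each term of (2) gives a necessary condition. The third constructs a finite family of error-free codes. The fourth switches among these codes according to the current uncertainty. The letter $K$ denotes finite positive constants that may change from line to line.

### A. Necessity of the Moment Conditions

Put $U=\int_0^1e^{-Ay}B\,dW_y$. By controllability, $U$ is a nondegenerate Gaussian vector, so its density is bounded below on $\mathcal Q=[0,1]^n$.

Let $\Omega$ consist of the seed and the process $W-\mathbb E[W\mid U]$. Then $\Omega$ is independent of $U$, and the pair determines the source. For $t\ge1$,
$$X_t=e^{At}U+R_t,$$
where $R_t$ is a function of $\Omega$. Given $\Omega$, the pair $(Z_i,V_i)$ is a function of $U$ and $\tau_1,\dots,\tau_{i-1}$.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $e^{At}$. Weyl's product inequality [17] states that
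$$\sigma_1\cdots\sigma_j\ge e^{(a_1+\dots+a_j)t},\qquad 1\le j\le n. \tag{5}$$

**Lemma 1.** *Let $x\in[1,n]$, $r=2/x$, $s=1/(1+r)$ and $0<r'<r$. There is a constant $K$ such that, for all $t\ge0$, all $y\in\mathbb R^n$ and all measurable $P\ge0$,*
$$\int_{\mathcal Q}(1+|e^{At}u-y|)^2P(u)\,du\ \ge\ K^{-1}e^{r'g(x)t}\Big(\int_{\mathcal Q}P(u)^s\,du\Big)^{1+r}.$$

*Proof.* See Appendix A. ∎

Suppose that $C(r)<g(x)$ for some $x\in[1,n]$, where $r=2/x$. Choose $c$ with $C(r)<c<g(x)$, and then $r'<r$ with $r'g(x)>rc$.

Fix $\Omega$. For a history $(\tau_i,v_i)_{i\le j}$, put $d_j=\tau_1+\dots+\tau_j$ and
$$P_j(u)=\prod_{i\le j}\varphi(\tau_i-Z_i(u))\,\mathbf 1\{V_i(u)=v_i\},\qquad J_j=\int_{\mathcal Q}P_j(u)^s\,du .$$
Given $U=u$, consider the event that exactly $j$ packets arrive by time $t$ and that none of their service times lies in $\mathcal N$. On this event, the history has density
$$P_j(u)\,\bar F(t-d_j-Z_{j+1}(u))\ \ge\ P_j(u)\,\bar F(t-d_j).$$
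The estimate $\hat X_t$ is fixed by the history. Applying Lemma 1 to each history gives, for $t\ge1$,
$$\mathbb E[(1+|X_t-\hat X_t|)^2\mid\Omega]\ge K^{-1}e^{r'g(x)t}\rho(t), \tag{6}$$
where
$$\rho(t)=\sum_{j\ge0}\ \sum_{v_1,\dots,v_j}\int_{d_j\le t}J_j^{1+r}\,\bar F(t-d_j)\,d\tau_1\cdots d\tau_j .$$
Jensen's inequality gives $J_j^{1+r}\le\int_{\mathcal Q}P_j$, so $\rho(t)\le1$. By Tonelli's theorem,
$$\int_0^\infty e^{rct}\rho(t)\,dt=\Big(\int_0^\infty e^{rcy}\bar F(y)\,dy\Big)\sum_{j\ge0}Q_j, \tag{7}$$
where $Q_0=1$ and $Q_j=\sum_{v_1,\dots,v_j}\int e^{rcd_j}J_j^{1+r}\,d\tau_1\cdots d\tau_j$.

Fix a history with $0<J_j<\infty$. Let $q$ be the law of $Z_{j+1}(u)$ when $u$ has density $P_j^s/J_j$. Then
$$\sum_{v_{j+1}}J_{j+1}=J_j\,\Gamma_q(\tau_{j+1}).$$
By convexity, the sum of the $k$ terms $J_{j+1}^{1+r}$ is at least $k^{-r}J_j^{1+r}\Gamma_q(\tau_{j+1})^{1+r}$. Hence
$$Q_{j+1}\ge k^{-r}\Lambda(r,c)\,Q_j .$$
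Since $c>C(r)$, either $\mathbb E[e^{rcY}]=\infty$ or $\Lambda(r,c)\ge k^r$. In both cases (7) is infinite.

On the other hand, a finite MSE implies
$$\int_1^\infty e^{-(r'g(x)-rc)t}\,\mathbb E[(1+|X_t-\hat X_t|)^2]\,dt<\infty .$$
By (6) and $\rho\le1$, the expectation of (7) would then be finite. So the MSE is infinite.

### B. Necessity of the Rate Condition

Let $f_{\max}<\infty$, and suppose that a feasible policy has finite MSE. Then $\mathbb E|X_t-\hat X_t|^2$ is bounded along a sequence $t\to\infty$. Let $O_t$ be the estimator's observations up to time $t$.

Let $j$ be the number of positive $a_i$. Let $U'$ be the vector of coordinates of $U$ along the first $j$ right singular vectors of $e^{At}$. Its differential entropy is bounded below uniformly in $t$. Along our sequence, the vector $(\sigma_iU_i')_{i\le j}$ can be estimated from $(O_t,\Omega)$ with bounded mean-square error. The Gaussian maximum entropy bound and (5) give
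$$I(U;O_t\mid\Omega)\ge g(n)t-K. \tag{8}$$

For an upper bound, let $\nu$ be the index of the first packet delivered after time $t$. If its service starts after $t$, move the start to $t$. This does not change $O_t$, and it makes $Z_1,\dots,Z_\nu$ at most $t$.

The event $\{i\le\nu\}$ is determined by the first $i-1$ deliveries. Given $\Omega$ and those deliveries, packet $i$ conveys at most $\log k+I(Z;Z+Y)$, where $Z$ has the conditional law of $Z_i$. Let $\bar Z$ be independent of $Y$, with law
$$(\mathbb E\nu)^{-1}\,\mathbb E\sum_{i\le\nu}\delta_{Z_i}.$$
The chain rule, concavity of mutual information in the input law, and Wald's identity yield
$$I(U;O_t\mid\Omega)\le\mathbb E\nu\,\big(\log k+I(\bar Z;\bar Z+Y)\big)\le C_{\rm sh}(f_{\max})\max\big(\mathbb ED_\nu,\ \mathbb E\nu/f_{\max}\big).$$
Feasibility gives $\mathbb E\nu\le f_{\max}t+o(t)$. Also,
$$\mathbb ED_\nu\le t+\mathbb EY_\nu\le t+(\mathbb E\nu\,\mathbb E[Y^2])^{1/2}=t+o(t).$$
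Comparison with (8) shows that $g(n)\le C_{\rm sh}(f_{\max})$. This proves part (a).

### C. Error-free Codes

Now assume the hypotheses of part (b). Since $a_1<C(2)$, we can fix $\bar\theta>2a_1$ such that $\mathbb E[e^{\bar\theta Y}]<\infty$ if $k\ge2$, and $\mathbb E[e^{2\bar\theta Y}]<\infty$ if $k=1$.

Put $g_\varepsilon(x)=g(x)+\varepsilon x$. We have $g(x)\ge a_1$ on $[1,n]$, and $C_{\rm sh}(f)\ge(f/f_{\max})C_{\rm sh}(f_{\max})$ for $f<f_{\max}$. We can therefore choose $\varepsilon>0$ and $p>1/f_{\max}$ such that
$$\begin{aligned}(1+\varepsilon)^2g_\varepsilon(x)&<C(2/x)\quad(1\le x\le n),\\ (1+\varepsilon)g_\varepsilon(n)&<C_{\rm sh}(1/p),\\ 2(1+\varepsilon)^2(a_1+\varepsilon)&<\bar\theta .\end{aligned}\tag{9}$$
If $f_{\max}=\infty$, take $p=0$ and ignore the second line.

**Lemma 2.** *One bit can be sent without error by a procedure whose end is known to both parties and in which every delivery is followed by a pause of length $p$. For either value of the bit, the duration $T$ satisfies $\mathbb E[e^{\bar\theta T}]\le\kappa$, where $1\le\kappa<\infty$.*

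*Proof.* See Appendix B. ∎

We call one use of this procedure a *flag*. All other packets are *data packets*. For a function $\psi$, define
$$\lambda_\psi=k^{-r}\int_0^\infty e^{rc\psi(\tau)}\,\Gamma_q(\tau)^{1+r}\,d\tau .$$
We use only $\psi(\tau)=\tau$ and $\psi(\tau)=p$.

**Lemma 3.** *Let $0<r\le2$ and $0<rc\le\bar\theta$. Let $q$ have bounded support and a density, and suppose that $\lambda_\psi<1$ for $\psi(\tau)=\tau$. There is a constant $K$ such that, for every $M$, some deterministic error-free code with $M$ messages has a duration $T$ satisfying*
$$\mathbb E[e^{rcT}]\le KM^r\quad\text{for every message}. \tag{10}$$
*Both parties know when the code ends. For each $M$, the numbers of flags and data packets are bounded, as are the waiting times of the data packets.*

*If also $\lambda_\psi<1$ for $\psi\equiv p$, the code can be chosen so that $T$ is at least $p$ times the number of packets used.*

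*Proof.* See Appendix C. ∎

Choose points $1=x_1<\dots<x_I=n$ with $x_{i+1}\le(1+\varepsilon)x_i$. Set
$$r_i=2/x_i,\qquad c_i=(1+\varepsilon)^2g_\varepsilon(x_i).$$
By (9), $\Lambda(r_i,c_i)<k^{r_i}$ and $r_ic_i<\bar\theta$. Lemma 3 supplies a code for each pair $(r_i,c_i)$. We call these codes *fast*.

**Lemma 4.** *Let $f_{\max}<\infty$ and $c_0=(1+\varepsilon)g_\varepsilon(n)$. For some $r_0\in(0,2)$ and some $q$, the pair $(r_0,c_0)$ satisfies all the hypotheses of Lemma 3, including the last one.*

*Proof.* See Appendix D. ∎

We call the resulting code *slow*. If $f_{\max}=\infty$, put $r_0=2$ and use only fast codes.

### D. The Tracking Policy

*1) Coordinates.* Split $\mathbb R^n$ into $A$-invariant subspaces $E_\ell$, one for each distinct real part $\alpha_\ell$ of an eigenvalue. Put $n_\ell=\dim E_\ell$, $b_\ell=\alpha_\ell^++\varepsilon$ and $b_*=a_1+\varepsilon$. On $E_\ell$, use the norm
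$$|v|_\ell=\sup_{t\ge0}e^{-b_\ell t}|e^{At}v|,$$
so that $|e^{At}v|_\ell\le e^{b_\ell t}|v|_\ell$.

Take $M\ge3^n$. By the usual volume bound, a ball of radius $R$ in $E_\ell$ can be covered by $M$ balls of radius $3RM^{-1/n_\ell}$.

*2) Choosing a subspace and a code.* Let
$$\mathcal W=\{w:\ w_\ell\ge0,\ r_0\le|w|_1\le2\}.$$
For $w\in\mathcal W$, let $\ell^*$ maximize $w_\ell/n_\ell$, and call the maximum $r$. Then $r\ge r_0/n$, and $x=|w|_1/r$ lies in $[1,n]$. Since $w_\ell\le rn_\ell$ for every $\ell$,
$$\langle w,b\rangle\le r\,g_\varepsilon(x).$$

If $f_{\max}<\infty$ and $|w|_1=r_0$, choose the slow code and set $i=0$. Otherwise, choose the fast code with the largest $i$ such that $x_i\le x$. In both cases, $r\le r_i$ and $(1+\varepsilon)g_\varepsilon(x)\le c_i$. For fast codes, the second inequality follows from $x\le(1+\varepsilon)x_i$ and concavity.

By (10) and Jensen's inequality, the duration $T_c$ of the chosen code satisfies
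$$\mathbb E[e^{\langle w,b\rangle T_c}]\le KM^{r/(1+\varepsilon)}, \tag{11}$$
with $K$ independent of $w$, $M$ and the message.

*3) A potential.* The vector $L=(L_\ell)\ge0$ will record logarithmic uncertainty radii. Write $\|L\|=\max_\ell L_\ell$. For parameters $\beta,\Theta>0$, define
$$\Phi(L)=\max_{w\in\mathcal W}\Big\{\langle w,L\rangle-\frac\beta2|w|^2-\Theta(|w|_1-r_0)\Big\}.$$
Let $w=w(L)$ be the unique maximizer. We need four properties.

- (P1) $\Phi(L+\Delta)-\Phi(L)\le\min\{\langle w,\Delta\rangle+|\Delta|^2/(2\beta),\ 2\max_\ell\Delta_\ell^+\}$.
- (P2) If $w_\ell>0$, then $L_\ell\ge\|L\|-2\beta$.
- (P3) If $|w|_1>r_0$, then $\|L\|\ge\Theta$.
- (P4) $\Phi(L)\ge\max\{r_0\|L\|,\ 2\|L\|-2\Theta\}-2\beta$. If $\|L\|\le\Theta$, then $\Phi(L)\le r_0\|L\|$.

Property (P1) follows from strong concavity of the objective and from $|w|_1\le2$ on $\mathcal W$. For (P2), note that moving weight from coordinate $\ell$ to a largest coordinate of $L$ cannot increase the objective. For (P3), note that decreasing a positive weight cannot increase it. The lower bounds in (P4) come from placing weight $r_0$ or $2$ on a largest coordinate. The upper bound follows from $\langle w,L\rangle\le|w|_1\|L\|$.

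*4) Rounds.* Round $j$ begins at time $t_j$, with the server idle. Both parties hold a center $\xi_j$ and a vector $L_j$. Initially $t_0=0$, $\xi_0=0$ and $L_0=0$. During the round, the estimate is $e^{A(t-t_j)}\xi_j$.

Drop the index $j$. Let $y=X_{t_j}-\xi$, with components $y_\ell\in E_\ell$. The round has three steps.

1. The sampler finds the least integer $H\ge0$ such that $|y_\ell|_\ell\le e^{L_\ell+H}$ for all $\ell$. It sends $H$ in unary, using $H+1$ flags.
2. Both parties obtain $\ell^*$ and a code from $w(L)$. They cover the ball of radius $e^{L_{\ell^*}+H}$ in $E_{\ell^*}$ by $M$ balls as above. The sampler uses the code to identify the center $\zeta$ of a ball that contains $y_{\ell^*}$.
3. With $T$ the duration of the round, both parties set
$$\xi'=e^{AT}(\xi+\zeta),\qquad L'_\ell=(L_\ell+H-\delta_\ell)^++b_\ell T .$$
Here $\delta_{\ell^*}=(\log M)/n_{\ell^*}-\log3\ge0$, and the other $\delta_\ell$ are zero.

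Let $\mathcal G_j$ be generated by $W$ up to time $t_{j-1}$ and by the service times of the rounds before $j$. Let $\mathcal G_0$ be trivial. Then $t_j$, $\xi_j$ and $L_j$ are $\mathcal G_j$-measurable, because a round uses the source only at its starting time.

The next residual is $y'=e^{AT}(y-\zeta)+\eta$, where $\eta$ is due to the noise during the round. The first term has $\ell$-th component of norm at most $e^{L'_\ell}$. By the strong Markov property, $\eta$ is centered Gaussian given $\mathcal G_{j+1}$, and
$$\mathbb E[|\eta_\ell|_\ell^2\mid\mathcal G_{j+1}]\le Ke^{2b_\ell T}\le Ke^{2L'_\ell}.$$
The next value of $H$ satisfies $e^{H'}\le e\,(1+\sum_\ell|\eta_\ell|_\ell\,e^{-L'_\ell})$. Hence, in every round and for every $\alpha>0$,
$$\mathbb E[e^{\alpha H}\mid\mathcal G_j]\le K_\alpha, \tag{12}$$
with $K_\alpha$ independent of $M$, $\beta$ and $\Theta$.

*5) Drift.* We now choose $M$, $\beta$ and $\Theta$, in that order. Put $\Delta_\ell=H+b_\ell T-\delta_\ell$. Then
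$$\langle w,\Delta\rangle\le2H+\langle w,b\rangle T-r\log M+2\log3 .$$
Since $\langle w,b\rangle\le2b_*<\bar\theta$, Lemma 2, (11) and (12) give
$$\mathbb E[e^{\langle w,\Delta\rangle}\mid\mathcal G_j]\le K\,\mathbb E[e^{2H}\kappa^{H+1}\mid\mathcal G_j]\,M^{-r\varepsilon/(1+\varepsilon)}.$$
Because $r\ge r_0/n$, we can fix $M$ so that this is at most $1/4$ for all $w\in\mathcal W$.

There are now finitely many codes, each with boundedly many flags and data packets. Therefore $\mathbb E[e^{3H+\bar\theta T}\mid\mathcal G_j]$ is bounded uniformly. As $2b_*<\bar\theta$, there is an $R$ such that
$$\mathbb E[e^{2H+2b_*T};\ H+T>R\mid\mathcal G_j]\le1/4 .$$
Fix $\beta$ so large that $e^{|\Delta|^2/(2\beta)}\le2$ whenever $H+T\le R$. Let $\Theta\ge2\beta+\log M$.

If $\|L\|>2\beta+\log M$, then (P2) gives $L_{\ell^*}>\log M$, so $L'=L+\Delta$. Use the first bound of (P1) when $H+T\le R$, and the second bound otherwise. This gives
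$$\mathbb E[e^{\Phi(L')-\Phi(L)}\mid\mathcal G_j]\le2\cdot\tfrac14+\tfrac14 .$$
If $\|L\|\le2\beta+\log M$, then (P1) and (P4) give
$$\Phi(L')\le r_0(2\beta+\log M)+2H+2b_*T .$$
Thus, in all cases,
$$\mathbb E[e^{\Phi(L_{j+1})}\mid\mathcal G_j]\le\tfrac34e^{\Phi(L_j)}+K_*, \tag{13}$$
where $K_*$ does not depend on $\Theta$.

Multiply (13) by $\mathbf 1\{t_j\le t\}$, which is $\mathcal G_j$-measurable and at least $\mathbf 1\{t_{j+1}\le t\}$. Take expectations, sum over finitely many $j$, rearrange, and pass to the limit. Since $\Phi(0)\le0$,
$$\sum_j\mathbb E[e^{\Phi(L_j)};\ t_j\le t]\le4+4K_*\sum_j\mathbb P(t_j\le t)\le\frac{4K_*}{\mathbb EY}\,t+o(t). \tag{14}$$
The last step uses the elementary renewal theorem and the fact that each round contains a packet.

*6) Error and sampling rate.* At time $t_j+u$ within round $j$, the error is $e^{Au}y$ plus fresh noise of mean square at most $Ke^{2b_*u}$. Given $\mathcal G_j$, the expected integral of the squared error over the round is therefore at most
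$$Ke^{2\|L_j\|}\,\mathbb E[e^{2H+2b_*T}\mid\mathcal G_j].$$
By (P4), this is at most $K_\Theta e^{\Phi(L_j)}$. By (14), the MSE is finite for every admissible $\Theta$.

It remains to check feasibility when $f_{\max}<\infty$. Let $N_0$ bound the number of data packets in each of the codes. Flags and completed slow codewords take at least $p$ units of time per packet. Hence
$$N(t)\le t/p+1+N_0\big(1+\#\{j:\ t_j\le t,\ \text{round }j\text{ is fast}\}\big).$$
By (P3) and (P4), a fast round has $\Phi(L_j)\ge r_0\Theta-2\beta$. Then (14) gives
$$\limsup_{t\to\infty}\frac{\mathbb EN(t)}t\le\frac1p+\frac{4N_0K_*}{\mathbb EY}\,e^{2\beta-r_0\Theta}.$$
This is below $f_{\max}$ when $\Theta$ is large. The proof of Theorem 1 is complete. ∎

## VI. Numerical Results

Both examples have $f_{\max}=\infty$. The numbers come from closed formulas.

### A. Uniform Service Times

Let $Y$ be uniform on $[0,1]$. For every $q$ and almost every $\tau\in[0,1)$, we have $\sum_{j\ge0}\Gamma_q(\tau+j)=1$. Hölder's inequality gives
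$$\sum_{j\ge0}e^{rcj}\,\Gamma_q(\tau+j)^{1+r}\ge(1-e^{-c})^r .$$
Equality holds for the geometric law $q(\{j\})=(1-e^{-c})e^{-cj}$. Thus
$$\Lambda(r,c)=(1-e^{-c})^r\,\frac{e^{rc}-1}{rc}.$$
The critical exponents for a scalar source are as follows.

| $k$ | Signal-ignorant, $a_0$ | Signal-aware, $C(2)$ |
|---|---|---|
| 1 | 0 | 0.905 |
| 2 | 1.168 | 1.520 |
| 4 | 2.115 | 2.256 |

### B. Integer Dimensions Do Not Suffice

Let $k=1$. Let $Y$ equal $1$ with probability $2/5$, and otherwise be exponential with mean $1$. Then $\varphi(\tau)=\frac35e^{-\tau}$.

For $c\le s=1/(1+r)$, take
$$q=(c/s)\,\delta_0+(1-c/s)\,\mathrm{Exp}(c),$$
where $\mathrm{Exp}(c)$ has rate $c$. Then $\Gamma_q(\tau)$ is proportional to $e^{-c\tau}$, which gives equality in the Hölder bound (15) of Appendix F. It follows that
$$C(r)=(5/3)^{1/r}(1+r)^{-(1+r)/r},\qquad 2/3\le r\le2 .$$
Take $A=\mathrm{diag}(0.210,\,0.205,\,0.184)$ and $B=I$. The tail condition of Theorem 1(b) holds, because $4a_1<1$.

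| $x$ | 1 | 2 | 5/2 | 3 |
|---|---|---|---|---|
| $g(x)$ | 0.210 | 0.415 | **0.507** | 0.599 |
| $C(2/x)$ | 0.2485 | 0.4167 | **0.5046** | 0.6000 |

The three integer conditions hold strictly, but $\gamma<1$. By Theorem 1(a), no policy tracks this source. The best waiting law changes with $r$, and here the function $x\mapsto C(2/x)$ is not concave.

## VII. Conclusion

For an acknowledged queue with a general service law and at least two packet symbols, the margin (2) separates the unstable linear Gaussian sources that can be tracked from those that cannot. The same holds for empty packets under a tail condition. The policy that attains the limit samples economically most of the time, and changes its waiting law when uncertainty accumulates.

We have not settled the boundary $\gamma=1$, or sufficiency for empty packets without the tail condition. The theorem decides whether the optimal MSE is finite, but does not give its value.

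## Appendix A. Proof of Lemma 1

In the right singular basis of $e^{At}$, the set $\{u\in\mathcal Q:|e^{At}u-y|\le R\}$ lies in a box with sides $\min(\sqrt n,\,2R/\sigma_i)$. For each integer $j\le n$, its volume is therefore at most
$$K(1+R)^j\prod_{i\le j}\max(\sigma_i,1)^{-1}\le K(1+R)^je^{-g(j)t},$$
by (5). A geometric mean of two consecutive bounds gives $K(1+R)^xe^{-g(x)t}$.

For $u\in\mathcal Q$, let $v(u)$ be the volume of this set with $R=|e^{At}u-y|$. Since $xr'\le2$,
$$(1+|e^{At}u-y|)^2\ge K^{-1}e^{r'g(x)t}\,v(u)^{r'}.$$
The set $\{u\in\mathcal Q:v(u)\le z\}$ has volume at most $z$. Hence $\int_{\mathcal Q}v^{-r'/r}\le(1-r'/r)^{-1}$. Hölder's inequality gives
$$\int_{\mathcal Q}P^s\le\Big(\int_{\mathcal Q}Pv^{r'}\Big)^s\Big(\int_{\mathcal Q}v^{-r'/r}\Big)^{1-s}.$$
Combining the last three bounds proves the lemma. ∎

## Appendix B. Proof of Lemma 2

For $k\ge2$, send the bit in one packet and then pause.

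For $k=1$, fix $z>0$. Successive trials test the values $0,1,0,1,\dots$ in turn. The sampler sends at once if the tested value is correct, and waits $z$ otherwise. The estimator accepts the tested value if the packet arrives within time $z$. Every trial ends with a pause of length $p$. Since $Y>0$, a wrong value is never accepted.

Put $m_1=\mathbb E[e^{\bar\theta Y}]$ and $m_2=\mathbb E[e^{\bar\theta Y};Y>z]$. Summing over the number $j$ of failed trials of the correct value gives
$$\mathbb E[e^{\bar\theta T}]\le m_1\sum_{j\ge0}\big(m_1e^{\bar\theta(z+2p)}\big)^{j+1}m_2^{\,j}.$$
The series converges for large $z$, because $e^{\bar\theta z}m_2\le\mathbb E[e^{2\bar\theta Y};Y>z]\to0$. ∎

## Appendix C. Proof of Lemma 3

*The code.* Draw $2M$ independent codewords. Each is a sequence of independent pairs $(z_i,v_i)$, with $z_i\sim q$ and $v_i$ independently uniform on the alphabet. To send a pair, the sampler waits $z_i$ and transmits $v_i$. In this appendix, $\tau_i$ is the resulting waiting time plus service time.

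A codeword has score $+\infty$ if $\tau_i-z_i\in\mathcal N$ for some pair sent so far. Otherwise, its score is
$$\prod_i\varphi(\tau_i-z_i)\,\mathbf 1\{v_i\text{ equals the received symbol}\}.$$
Both parties can rank the codewords by score, with ties broken by index.

Data packets are sent in groups of $m$. After each group, a flag says whether the true codeword is among the first two. If it is, a second flag says which, and the transmission ends. After $J$ unsuccessful groups, the index is sent with $\lceil\log_22M\rceil$ flags. No error can occur.

For the last assertion of the lemma, append idle time so that the total time outside flags is at least $p$ times the number of data packets.

*List errors.* We may draw the service times of flags and data packets from separate independent sequences, and regard the data sequence as continuing forever. Let $\mathcal E_j$ be the event that the true codeword is not among the first two after $j$ groups. Let $\mathcal E_0$ be the sure event, and put $\Psi_j=\sum_{i\le jm}\psi(\tau_i)$.

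Because $q$ has a density, every wrong codeword has a finite score almost surely. So, up to a null event, $\mathcal E_j$ requires that no service time of the first $jm$ data packets lies in $\mathcal N$.

In that case, condition on the true codeword and the outputs. By Markov's inequality for the $s$-th power of the score, a given wrong codeword scores at least as high as the true one with probability at most
$$\pi=\prod_{i\le jm}\frac{\Gamma_q(\tau_i)}{k\,\varphi(\tau_i-z_i)^s}.$$
The probability that two wrong codewords do so is at most $\min\{1,(2M\pi)^2\}\le(2M\pi)^r$, since $r\le2$. Averaging, and using $1-sr=s$, we obtain
$$\mathbb E[e^{rc\Psi_j};\mathcal E_j]\le(2M)^r\lambda_\psi^{jm}.$$

*Duration.* Let $T_\psi$ be the time spent on flags plus the sum of $\psi(\tau_i)$ over the data packets used. Put $\chi=\mathbb E[e^{rc\psi(Z+Y)}]<\infty$, where $Z\sim q$. Success after group $j$ implies $\mathcal E_{j-1}$ and uses $j+1$ flags. Therefore
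$$\mathbb E[e^{rcT_\psi}]\le(2M)^r\Big(\chi^m\sum_{j\ge1}\kappa^{j+1}\lambda_\psi^{(j-1)m}+\kappa^{J+\lceil\log_22M\rceil}\lambda_\psi^{Jm}\Big).$$
Choose $m$, independently of $M$, so that $\kappa\lambda_\psi^m\le1/2$ for each $\psi$ under consideration. Then choose $J$ so that $2^{-J}\kappa^{\lceil\log_22M\rceil}\le1$. The right side is now at most $KM^r$.

Without the added idle time, $T=T_\psi$ for $\psi(\tau)=\tau$. With it, $T$ is the larger of the two values of $T_\psi$, and we add the two bounds.

Some fixed codebook satisfies the bound on average over its $2M$ messages. At least $M$ of those messages satisfy it with twice the constant. Use only these messages, while continuing to rank all $2M$ codewords. ∎

## Appendix D. Proof of Lemma 4

By (9), some bounded $Z$ satisfies
$$c_0\max(\mathbb E[Z+Y],\,p)<\log k+I(Z;Z+Y).$$
Adding a small independent uniform variable to $Z$ does not decrease the mutual information. We may thus assume that the law $q$ of $Z$ has a density.

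Define
$$\iota=\log\frac{\varphi(Y)}{(\varphi*q)(Z+Y)}\quad\text{if }Y\notin\mathcal N,$$
and $\iota=+\infty$ otherwise. Then $\mathbb E[e^{-\iota}]\le1$. If $Y$ has a density, $\mathbb E\iota=I(Z;Z+Y)$, and otherwise $\mathbb E\iota=\infty$. For a large constant $R$, the variable $\iota'=\min(\iota,R)$ therefore satisfies
$$c_0\,\mathbb E\psi(Z+Y)<\log k+\mathbb E\iota'$$
for both choices of $\psi$.

Jensen's inequality gives $\Gamma_q\le(\varphi*q)^s$. Apply this bound to the factor $\Gamma_q^r$ in $\Gamma_q^{1+r}$. With $c=c_0$, we get
$$\lambda_\psi\le\mathbb E\exp\Big(r\Big[c_0\psi(Z+Y)-\log k-\frac{\iota'}{1+r}\Big]\Big).$$
Both $\psi(Z+Y)$ and $|\iota'|$ have finite exponential moments of small order. The right side is thus differentiable at $r=0$, where it equals $1$ and has a negative derivative. Any sufficiently small $r_0>0$ will do. ∎

## Appendix E. Proof of Theorem 2

(a) For a signal-ignorant policy, the delivery times are independent of $U$ given $\Omega$. Suppose that $a_1>a_0$, and choose $c\in(a_0,a_1)$.

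Given $\Omega$ and the service times, the symbols received by time $t$ divide $\mathcal Q$ into at most $k^{N^0(t)}$ cells. Here $N^0(t)$ is the number of deliveries under zero-wait sampling. The cubes of the cell volumes sum to at least $k^{-2N^0(t)}$. Lemma 1 with $x=1$ therefore gives (6), with $\rho(t)=\mathbb E[k^{-2N^0(t)}]$. Moreover,
$$\int_0^\infty e^{2ct}\rho(t)\,dt=\int_0^\infty e^{2cy}\bar F(y)\,dy\ \sum_{j\ge0}\big(k^{-2}\mathbb E[e^{2cY}]\big)^j=\infty .$$
As in Section V-A, the MSE is infinite.

For the other condition, combine (8) with $I(U;O_t\mid\Omega)\le\mathbb E[N(t)]\log k$.

(b) Use the policy of Section V-D with $p=0$, $r_0=2$ and $\bar\theta\in(2a_1,2a_0)$. Take $\varepsilon$ so small that $2c_1<\bar\theta$. Replace the code by the $\lceil\log_kM\rceil$ digits of the message, sent without waiting. Its duration satisfies $\mathbb E[e^{2c_1T}]\le k^2M^2$, which is (10). Each flag is a single packet, so the sampler never waits.

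(c) The moment assumption gives $a_0>0$ and $\mathbb E[e^{2a_0Y}]=k^2$. Taking $q=\delta_0$ shows that $C(2)\ge a_0$. Denote the integral in (4) by $G(z)$, and note that $G(0)\le k^2$.

Suppose that (4) fails. Then $G(0)=k^2$. With $r=2$, convexity gives $\Gamma_q^3\ge3\varphi^{2/3}\Gamma_q-2\varphi$. Hence, for every $q$,
$$\int e^{2a_0\tau}\Gamma_q^3\,d\tau\ge3\int G\,dq-2k^2\ge k^2 .$$
So $C(2)=a_0$.

Suppose that (4) holds. If $G(0)<k^2$, take $q=\delta_0$. Otherwise, choose $z$ with $G(z)<G(0)$ and take $q=(1-u)\delta_0+u\delta_z$. At $c=a_0$, the derivative in $u$ of the integral in (1) at $u=0$ is $3(G(z)-G(0))<0$. In either case, some such $q$ makes the integral smaller than $k^2$. By dominated convergence, this persists for slightly larger $c$. So $C(2)>a_0$.

Finally, Hölder's inequality gives $G(z)\le\mathbb E[e^{3a_0Y};Y\ge z]^{2/3}$. This tends to zero as $z\to\infty$ if $\mathbb E[e^{3a_0Y}]<\infty$. ∎

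## Appendix F. Proofs of the Corollaries

*Corollary 1.* We have $\int\Gamma_q=\int\varphi^s$ and $\int_0^\infty e^{-c\tau}d\tau=1/c$. Hölder's inequality gives
$$\int_0^\infty e^{rc\tau}\,\Gamma_q^{1+r}\,d\tau\ge c^r\Big(\int\varphi^s\Big)^{1+r}, \tag{15}$$
with equality when $\Gamma_q$ is proportional to $e^{-c\tau}$. This proves (3).

Now let $\varphi$ be a log-concave density, and put $\mu=\sup\{\theta:\mathbb E[e^{\theta Y}]<\infty\}>0$. There is nothing to prove if $\mu=\infty$.

Otherwise, the slope of $\log\varphi$ decreases to $-\mu$, so $e^{\mu\tau}\varphi(\tau)$ is nondecreasing. Thus $\varphi$ is a mixture of translates of the density $\mu e^{-\mu\tau}\mathbf 1\{\tau\ge0\}$. Concavity of the cube root gives $\int\varphi^{1/3}\ge3\mu^{-2/3}$. For $k=1$, (3) then gives $C(2)\le\mu/\sqrt{27}<\mu/4$. Hence $\gamma>1$ implies $4a_1<\mu$. ∎

*Corollary 2.* By Theorem 1, the supremum of the trackable exponents is $\min\{C(2),C_{\rm sh}(f_{\max})\}$. Taking $q=\delta_0$ shows that $C(2)\ge a_0>0$.

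Let $Z$ be uniform on $[0,1/f]$. For small $f$, we have $\mathbb E[Z+Y]\le1/f$, so
$$C_{\rm sh}(f)/f\ge I(fZ;\,fZ+fY).$$
The right side tends to infinity as $f\to0$, by lower semicontinuity of mutual information. The signal-ignorant bound is Theorem 2(a). ∎

## References

[1] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, vol. 66, 2020. arXiv:1707.02531.

[2] T. Z. Ornee and Y. Sun, "Sampling for remote estimation through queues: Age of information and beyond," arXiv:1902.03552.

[3] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," arXiv:1909.01317.

[4] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[5] E. Arıkan, "On the reliability exponent of the exponential timing channel," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

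[6] "Bits through queues with a hard packet budget," arXiv:2612.40354.

[7] M. J. Khojasteh, M. Franceschetti, and G. Ranade, "Stabilizing a linear system using phone calls when time is information," arXiv:1804.00351.

[8] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[9] P. Minero, M. Franceschetti, S. Dey, and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[10] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link," Parts I and II, arXiv:cs/0601007 and arXiv:cs/0610146.

[11] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[12] C. Bunte and A. Lapidoth, "On the listsize capacity with feedback," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

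[13] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, vol. 54, 2008. arXiv:cs/0610138.

[14] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[15] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, vol. 11, 2001.

[16] K. J. Falconer, "The Hausdorff dimension of self-affine fractals," *Math. Proc. Cambridge Philos. Soc.*, vol. 103, 1988.

[17] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge Univ. Press, 1991, Theorem 3.3.2.
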